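\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Self-organization to a marginally frozen state\\
in networks of competing Boolean agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$N$ Boolean agents on a quenched Kauffman network with $K\ge3$ inputs play a
minority game, and after each epoch the worst one receives a new random Boolean
function. We study a version in which each of the $T$ rounds of an epoch is
played after $\tau$ network updates from a fresh random state, and we let
$N\to\infty$ with the other parameters fixed. For $T\ge2^K+\tau\log_2K+4$ it is
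proved that all but an arbitrarily small fraction of the agents freeze within
$2^{2^K}N$ epochs. If a sufficiently small positive fraction of coin-tossing
players is present, the network stays frozen for any time linear in $N$, but
only marginally. For every $r\le\tau$, the replacement of one frozen agent
pushes the freezing times of at least $c_K$ agents past $r$ on average, where
$c_K>0$ depends on $K$ alone. For $T\le2^{K-1}-5\log_2K-12$, in contrast, the
frozen fraction stays below $K^{-4}/64$ for any linear time.
\end{abstract}

\maketitle

Can selection acting on single agents organize the dynamics of a whole
population? Minority games \cite{arthur,challet,johnson} give a simple setting
for this question. Paczuski, Bassler and Corral \cite{pbc} placed the players on
a Kauffman network and repeatedly redrew the Boolean function of the worst one.
A random network with $K=3$ inputs per agent is chaotic \cite{derrida}, yet in
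their simulations it moved to the border between chaos and order. In contrast
with adaptive networks such as that of \cite{bornholdt}, the rule does not
measure the activity of the agents. It sees only their scores. No such
organization was found for $K=6$, and the authors left open both the explanation
of the effect and its dependence on $K$.

V\'azquez \cite{vazquez} gave a mean field theory, based on the hypothesis that
agents lose in proportion to how often they switch. He concluded that for $K>2$
the agents can be treated as independent, and that self-organization fades
gradually as $K$ grows. Later simulations showed that canalizing functions are
selected \cite{bassler}, that $K=4$ networks organize when new functions are
biased \cite{reichl}, and that the frequencies of the functions acquire a
symmetry as $N\to\infty$ \cite{liu}. Mo and Bassler \cite{mo} trace this
symmetry to flips of single nodes, under which the game is only approximately
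invariant. To our knowledge none of these evolutionary effects has been proved.

Here a version of the model is analyzed rigorously, with no mean field
approximation. It keeps the sparse quenched network, the minority rule, the
extremal selection and the unbiased mutations of \cite{pbc}. It departs from
\cite{pbc} in two ways. Scores are collected over a fixed number of independent
runs of fixed length instead of over an attractor, and some of the results need
a small fraction of noise traders, in the spirit of \cite{noise}. In this
version self-organization occurs for every $K\ge3$, provided that the epochs are
long enough.

We begin with the model and the results. The rate at which each agent is
replaced is then derived for arbitrary epoch length. This is the main step, and
it consists in proving that the minority rule restores the node-flip symmetry.
The rates are next applied to long and to short epochs, and the outcome is
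compared with the literature.

\medskip

Take $N$ (odd) agents. Agent $i$ has $K\ge3$ input slots, which point to agents
$i_1,\dots,i_K$. All these are chosen independently and uniformly, once and for
all. The agent also has a table $f_i:\{\pm1\}^K\to\{\pm1\}$. Initially the
tables are independent and uniform among the $2^{2^K}$ possibilities, so that a
table is constant with probability
\[
q=2^{1-2^K}.
\]
In one \emph{round} the network starts from a fresh uniform state
$x(0)\in\{\pm1\}^N$ and is updated $\tau\ge1$ times,
\begin{equation}
x_i(t+1)=f_i[x_{i_1}(t),\dots,x_{i_K}(t)],
\end{equation}
after which agent $i$ plays $\sigma_i=x_i(\tau)$. There are also
$2\lfloor\eta N/2\rfloor$ \emph{noise traders}, with $0\le\eta\le1/2$, who play
independent fair coins and are not part of the network. Agents and noise traders
together are called \emph{players}. Let $S$ be the sum of all their actions. The
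players with $\sigma_i=\sgn S$ lose the round.

An \emph{epoch} consists of $T\ge1$ independent rounds. At its end the player
who lost most often in it is selected, with ties broken uniformly. A selected
agent is \emph{replaced}, that is, it gets a new uniform table. If a noise
trader is selected nothing changes. We write $f^n$ for the tables after $n$
epochs.

Order is measured by the frozen core \cite{flyvbjerg}. Put $\core_0=\emptyset$.
Agent $i$ belongs to $\core_{t+1}$, with value $u_i$, if $f_i$ is identically
$u_i$ once every slot pointing into $\core_t$ is fixed at the value of its
target. By induction the sets $\core_t$ increase, the values are consistent, and
$x_i(t')=u_i$ for all $i\in\core_t$, all $t'\ge t$ and all initial states. The
\emph{freezing time} $\theta_i\le\infty$ is the first $t$ with $i\in\core_t$.
The members of $\core_\tau$ are called \emph{frozen} and the other agents
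\emph{active}. The fraction of active agents after $n$ epochs is denoted by
$a_n$.

For an interval of epochs, let $D$ be the number of replacements of frozen
agents and $R$ the number of replacements of active agents. Let $X_r$ be the
number of exits from $\core_r$, summed over agents and epochs. Below, ``w.h.p.''
means with probability tending to one as $N\to\infty$, all other parameters
being fixed.

\begin{theorem}\label{th:main}
Let $K\ge3$, $\tau\ge1$, $L>2^{2^K}$, $0<\delta\le10^{-5}$, and
\begin{equation}\label{eq:par}
T\ge2^K+\tau\log_2K+4,\qquad 0\le\eta\le\tfrac1{25}\,\delta\,2^{-TK^\tau}.
\end{equation}
(a) W.h.p.\ $a_n\le\delta$ for some $n\le2^{2^K}N$. If $\eta>0$, then w.h.p.\
$a_n\le\delta$ for all $n\in[2^{2^K}N,LN]$.

\noindent
(b) Let $\eta>0$. Fix an interval of $\ell\,2^{T-1}N$ epochs inside
$[2^{2^K}N,LN]$, where $\ell\ge10^5\,2^{2^K}$ is an integer. Then w.h.p.\
$|D-\ell N|\le3\delta\ell N$ and
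\begin{equation}\label{eq:marg}
10^{-5}\le\frac RD\le2^{2^K},\qquad
\frac{X_r}{D}\ge c_K:=10^{-5}\,2^{-2^K}\quad\text{for all }1\le r\le\tau .
\end{equation}
\end{theorem}

Part (a) says that chaos is removed. Part (b) is what we mean by marginal
freezing, and its content is that the bounds in (\ref{eq:marg}) do not depend on
$r$, $\tau$, $T$, $\delta$ or $\eta$. However long the network is allowed to
relax, mutations keep pushing agents beyond that time at a rate that does not
vanish, and selection keeps bringing them back. Only replacements of frozen
agents cause exits from the sets $\core_r$ (Lemma \ref{le:core}), and
$\sum_{r\le\tau}X_r$ is the sum of all increases of the times
$\min(\theta_i,\tau+1)$. The mean total delay caused by one such replacement is
therefore at least $c_K\tau$, and it diverges with $\tau$.

An ordered network behaves differently. In a random network with $K=1$, for
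instance, an agent lies outside $\core_r$ only if $r$ successive tables are
non-constant. One random replacement then causes at most $r2^{-r}+o(1)$ exits
from $\core_r$ on average, and the mean total delay is bounded in $\tau$.

The next theorem shows that the epoch length and the time in Theorem
\ref{th:main} cannot be much reduced.

\begin{theorem}\label{th:loss}
Let $T_K=2^{K-1}-5\log_2K-12$, $\tau\ge1$, $0\le\eta\le1/2$ and $L\ge1$. If
$T\le T_K$ or $L\le2^{T_K}$, then w.h.p.\ $a_n\ge1-K^{-4}/64$ for all $n\le LN$.
\end{theorem}

Thus, for fixed $\tau$ and large $K$, the epoch length needed for freezing lies
between $(\frac12-o(1))2^K$ and $(1+o(1))2^K$, and the number of epochs per
agent is doubly exponential in $K$. The last result concerns the composition of
the population.

\begin{theorem}\label{th:sym}
Let $\eta>0$, let $T$, $\tau$ and $L$ be arbitrary, and let $n=n(N)\le LN$. If
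two tables are related by permuting inputs, negating inputs and negating the
output, then the difference of their frequencies in $f^n$ tends to zero in
probability.
\end{theorem}

\medskip

Some notation is needed for the proofs. Let $B_i$ be the set of agents reached
from $i$ by following input slots at most $\tau$ times. It contains $i$ and has
at most $b=2K^\tau$ members. The action $\sigma_i$ depends only on the tables
and initial states in $B_i$, and whether $i$ is frozen depends only on those
tables. Call $i$ \emph{regular} if these walks all end at different agents. We
consider wirings for which
\begin{itemize}
\item[(W1)] at most $\log N$ agents are irregular;
\item[(W2)] each agent lies in at most $\Lambda=(\log N)^{\tau+1}$ of the sets
$B_i$;
\item[(W3)] at most $C_0N$ pairs $(i,j)$ have $B_i\cap B_j\ne\emptyset$.
\end{itemize}
The mean number of irregular agents is $O(1)$, the largest out-degree is at most
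$\log N$ w.h.p., and the mean number of pairs in (W3) is $O(N)$. So the three
conditions hold with probability $1-o(1)-O(1/C_0)$. It suffices to work with a
fixed $C_0$ and to let $C_0\to\infty$ at the end. The wiring is taken to be
fixed and to satisfy (W1)--(W3), except in Lemma \ref{le:res} and in
(\ref{eq:exp}), which are w.h.p.\ statements about the random wiring. Constants
$c,C>0$ may depend on all fixed parameters, and error terms are uniform in the
wiring, the tables and the agent.

\begin{lemma}\label{le:core}
A regular active agent takes each action with probability at least
$2^{-K^\tau}$. Replacing an active agent can only enlarge the sets $\core_t$,
$t\le\tau$.
\end{lemma}

\begin{proof}
Let $i$ be regular and let $j\notin\core_t$ be at depth $\tau-t$ in its tree of
inputs. We claim that $x_j(t)$ takes both values. This is clear for $t=0$. For
$t>0$ the inputs of $j$ at time $t-1$ are independent, those outside
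$\core_{t-1}$ take both values by induction, and $f_j$ is not constant on the
resulting subcube. This proves the claim. As $\sigma_i$ is a function of
$K^\tau$ fair bits, the first statement follows. For the second, induction on
$t\le\tau$ shows that each member of $\core_t$ stays in it with the same value,
because its table is unchanged and its subcube can only shrink.
\end{proof}

The \emph{drift} of a process is its conditional mean increment in one epoch. By
Doob's inequality, if the increments of $Y_n$ are bounded by $\Lambda$, then
w.h.p.\ $Y_n-Y_0$ differs from the sum of the drifts by $o(N)$, uniformly in
$n\le LN$. Suppose also that the drift is at most $-\gamma+\varepsilon_n$
whenever $Y_n>yN$, where $\gamma,\varepsilon_n\ge0$ and
$\sum_n\varepsilon_n=o(N)$ w.h.p. Looking at the last time at which $Y\le yN$,
one obtains w.h.p.
\begin{equation}\label{eq:drift}
Y_n\le\max\{Y_0-\gamma n,\ yN\}+o(N)\qquad\text{for all }n\le LN .
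\end{equation}
If the hypotheses hold only before a stopping time, the conclusion holds up to
and including that time.

\medskip

We now derive the selection rates. For given tables $f$, let $m_i$ be the mean
action of player $i$ in a round, and put
\[
M=\sum_im_i,\qquad V=\frac1N\sum_i(1-m_i^2),\qquad h=\E\sgn S,
\]
where the sums run over all players. The actions of player $i$ in an epoch form
a \emph{word} $w^i\in\{\pm1\}^T$, and the signs of $S$ form the majority word
$s$. The constant words are $\pm\one$. With
\[
Q_m(w)=\prod_{t=1}^T\frac{1+mw_t}2,\qquad p_i=Q_{m_i},\qquad
\mu(w)=\frac1N\sum_ip_i(w),
\]
the law of $w^i$ is $p_i$ and the law of $s$ is $Q_h$.

Fix $v\in(0,1)$ and call $f$ \emph{rich} if $V\ge v$. Since
$p_i(w)\ge[(1-m_i^2)/4]^T$, Jensen's inequality shows that a rich $f$ has
$\mu(w)\ge\mu_0:=(v/8)^T$ for every $w$. Define, for all $f$,
\begin{equation}\label{eq:rate}
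\bar\mu(w)=\max\Big\{\mu_0,\frac{\mu(w)+\mu(-w)}2\Big\},\qquad
\bar\pi_i(f)=\frac{2^{-T}}N\sum_w\frac{p_i(w)}{\bar\mu(w)} .
\end{equation}
Pairing $w$ with $-w$ shows that the sum of $\bar\pi_i$ over all players is at
most one, with equality for rich $f$. Also $\mu_0\le\bar\mu\le(1+\eta)/2$, so
that
\begin{equation}\label{eq:ratebd}
2^{-T}\le\frac{2^{1-T}}{1+\eta}\le N\bar\pi_i\le\frac1{\mu_0}.
\end{equation}
Let $\pi_i(f)$ be the true probability that agent $i$ is selected. Let $\kappa$
be the first $n$ for which $f^n$ is not rich, and let
\[
e_n=N\max_{i\le N}|\pi_i(f^n)-\bar\pi_i(f^n)| .
\]
For $\eta>0$ the choice $v=\eta/2$ gives $\kappa=\infty$ when $N$ is large. This
is the only purpose of the noise traders.

\begin{proposition}\label{pr:rate}
For all $T$, $\tau$, $\eta$, $v$ and $L$, one has
$\E\sum_{n<\kappa\wedge LN}e_n=o(N)$.
\end{proposition}

Equation (\ref{eq:rate}) is what one would expect if the winning side were a
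fair coin. The difficulty is that this requires $M=o(\sqrt N)$ during most of
$LN$ epochs, while each replacement changes $M$ both directly and through the
agents downstream. We shall show that the direct effect is restoring, that the
downstream effect cancels by symmetry, and that the symmetry in turn survives as
long as the game is fair.

The symmetry is that of node flips \cite{mo}. For $\epsilon\in\{\pm1\}^N$ let
\[
(\epsilon f)_i(y_1,\dots,y_K)
=\epsilon_if_i(\epsilon_{i_1}y_1,\dots,\epsilon_{i_K}y_K).
\]
The actions under $\epsilon f$ have the same joint law as $(\epsilon_i\sigma_i)$
under $f$. Hence $m_i$ becomes $\epsilon_im_i$ and $p_i(w)$ becomes
$p_i(\epsilon_iw)$, while $\bar\mu$ and $\bar\pi_i$ do not change. Let $g^n$ be
the Markov chain with $g^0=f^0$ that replaces agent $i$ with probability
$\bar\pi_i(g^n)$ and otherwise does nothing. Its initial law is invariant under
flips and its transition rule commutes with them. So $\epsilon g^n$ has the same
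law as $g^n$. The true chain has no such exact invariance.

For agents $i,j$, let $\Gamma_{ij}$ be the mean change of $m_j$ when $i$ is
replaced. It vanishes unless $i\in B_j$, so $\sum_{i,j}|\Gamma_{ij}|\le2bN$.
Under a flip it becomes $\epsilon_j\Gamma_{ij}$. Let $Y$ be the number of
constant tables, let $y_0=q2^{-T}\mu_0$, and put
\[
W=\frac1N\sum_{i\ne j}\mathrm{Cov}(\sigma_i,\sigma_j),\qquad
\nu(w)=\frac1N\sum_im_ip_i(w),\qquad
G(w)=\frac1N\sum_{i\ne j}p_i(w)\Gamma_{ij}.
\]
All errors will be measured by
\begin{equation}\label{eq:A}
A(f)=|W|+\sum_w\big(|\mu(w)-\mu(-w)|+|\nu(w)+\nu(-w)|+|G(w)|\big)+(y_0-Y/N)_+ .
\end{equation}
By (W3), each quantity inside an absolute value is $N^{-1}$ times a sum of
$O(N)$ bounded terms. Each term is indexed by an agent $i$, or by a pair with
$B_i\cap B_j\neq\emptyset$, and it depends on at most $2b$ tables.

\begin{lemma}\label{le:A}
$\E A(g^n)=o(1)$, uniformly in $n\le LN$.
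\end{lemma}

\begin{proof}
Evaluate one of these sums at $\epsilon g$, with $g$ fixed and $\epsilon$
uniform. Each term is a function of the one or two signs $\epsilon_i,\epsilon_j$
that carry its indices, and it is odd in one of them. It therefore has mean
zero, and by (W2) it is independent of all but $O(\Lambda)$ other terms. The
normalized sum has second moment $O(\Lambda/N)$. By flip invariance the same
bound holds at $g^n$.

By (\ref{eq:ratebd}) the drift of $Y(g^n)$ is at least $q2^{-T}-Y/(\mu_0N)$,
which is positive when $Y<y_0N$. Initially $Y=qN+o(N)$ w.h.p., and $q>y_0$.
Applying (\ref{eq:drift}) to $N-Y$ shows that the last term of (\ref{eq:A}) has
mean $o(1)$ as well.
\end{proof}

\begin{lemma}\label{le:sel}
Let $f$ be rich, let $\Phi$ be the standard normal distribution function, and
let $h_*=2\Phi(M/\sqrt{NV})-1$. Then
\begin{equation}\label{eq:sel}
h=h_*+O(A)+o(1),\qquad
N\pi_i=\sum_w\frac{Q_h(w)\,p_i(w)}{\bar\mu(w)}+O(A)+o(1).
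\end{equation}
\end{lemma}

\begin{proof}
The number $N_w$ of players with word $w$ has mean $N\mu(w)\ge N\mu_0$. It is a
function of at most $2TN$ independent bits, each of which changes it by at most
$\Lambda$. By the bounded differences inequality \cite{mcdiarmid},
\[
\Pb\big(|N_w-N\mu(w)|>N^{2/3}\big)\le2\exp[-N^{1/3}/(T\Lambda^2)]=o(1/N).
\]
Outside these events every word occurs, so the worst players are exactly those
whose word is $s$. Hence
\begin{equation}\label{eq:sel0}
N\pi_i=\sum_w\frac{\Pb(w^i=w,\ s=w)}{\mu(w)}+o(1).
\end{equation}
In particular $N\pi_i\le C$, and (\ref{eq:sel}) is trivial if $|W|>v/2$.

Otherwise $\mathrm{Var}\,S=N(V+W)\ge vN/2$. We use the following theorem of
Baldi and Rinott \cite{baldi}. If $n$ variables bounded by one have a dependency
graph of degree at most $d$, with $d\ge1$, and their sum has variance
$\varsigma^2$, then the distribution function of the standardized sum differs
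from $\Phi$ by at most an absolute constant times $(nd^2/\varsigma^3)^{1/2}$.
Here one can take $d=b\Lambda$, so the difference is $o(1)$. This gives
$h=2\Phi(M/\sqrt{N(V+W)})-1+o(1)$. Removing $W$ costs $O(|W|)$, because
$z\Phi'(z)$ is bounded.

The same theorem gives $\Pb(|S|\le2b\Lambda)=o(1)$. Redraw the initial states in
$B_i$. The new sum $S'$ has the law of $S$, is independent of $\sigma_i$, and
satisfies $|S'-S|\le2b\Lambda$. So $\sgn S'=\sgn S$ with probability $1-o(1)$.
As the rounds are independent, $\Pb(w^i=w,\,s=w)=p_i(w)Q_h(w)+o(1)$. Finally,
replacing $\mu$ by $\bar\mu$ in (\ref{eq:sel0}) costs $O(A)$.
\end{proof}

\begin{lemma}\label{le:restore}
Write $h_k=h(f^k)$. Uniformly in $n\le LN$,
\[
\E\sum_{k<\kappa\wedge n}|h_k|\le C\,\E\sum_{k<\kappa\wedge n}A(f^k)+o(N).
\]
\end{lemma}

\begin{proof}
The drift of $M$ is $\sum_{i,j}\pi_i\Gamma_{ij}$. For regular $i$ the table
$f_i$ enters $\sigma_i$ only at the last update. A new uniform table then gives
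mean action zero on average, so $\Gamma_{ii}=-m_i$. By (W1) and
(\ref{eq:sel}), at a rich $f$ the drift of $M$ equals
\[
\sum_w\frac{Q_h(w)}{\bar\mu(w)}\,[G(w)-\nu(w)]+O(A)+o(1)=-F(h_*)+O(A)+o(1),
\]
where
\[
F(z)=\sum_w\frac{Q_z(w)\,\bar\nu(w)}{\bar\mu(w)},\qquad
\bar\nu(w)=\frac1{2N}\sum_im_i\,[p_i(w)-p_i(-w)].
\]
The difference $Q_z(w)-Q_z(-w)$ is zero or has the sign of $z\sum_tw_t$. In
particular each term of $\bar\nu(w)$ is zero or has the sign of $\sum_tw_t$.
Since $\bar\nu$ is odd and $\bar\mu$ is even, every pair $\{w,-w\}$ makes a
nonnegative contribution to $\sgn(z)F(z)$. Keep only the pair $\pm\one$, and use
$|Q_z(\one)-Q_z(-\one)|\ge2^{1-T}|z|$, $\bar\nu(\one)\ge Y/(2N)$ and
$\bar\mu\le1$. This gives
\begin{equation}\label{eq:force}
\sgn(z)F(z)\ge2^{-T}|z|\,Y/N\ge c|z|-A,\qquad |z|\le1 .
\end{equation}

Let $U(M)=(M^2+N^{2/3})^{1/2}$. Then $|U'|\le1$ and $0\le U''\le N^{-1/3}$, and
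one replacement changes $M$ by at most $2\Lambda$. As $U'(M)$ and $h_*$ have the
same sign, (\ref{eq:force}) bounds the drift of $U$ by
$-c|U'(M)|\,|h_*|+CA+o(1)$. If $|M|\le N^{5/12}$ then $h_*=o(1)$, and otherwise
$|U'(M)|=1-o(1)$. In both cases, by (\ref{eq:sel}), the drift of $U$ is at most
$-c|h|+CA+o(1)$. Sum this up to time $\kappa\wedge n$. The lemma follows because
$U\ge0$ and because $\E M(f^0)^2\le N$ by flip invariance.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rate}]
Run $f^n$ and $g^n$ together. In each epoch couple the two selections maximally,
and use the same new table in both chains. The conditional probability that
agent $i$ is replaced in exactly one chain is then
$|\pi_i(f^n)-\bar\pi_i(g^n)|$. Let $d_n$ be the maximum over $i$ of the
probability that this has happened to $i$ before time $\kappa\wedge n$. Then
$\Pb(f^k_i\ne g^k_i,\ k<\kappa)\le d_k$ for every $i$.

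Each term in (\ref{eq:A}) depends on boundedly many tables. The same is true of
$p_i$ and of the terms of $\mu$, and $N\bar\pi_i$ is a Lipschitz function of
$p_i$ and $\mu$. With Lemma \ref{le:A} it follows that
\[
\E[A(f^k);\,k<\kappa]\le Cd_k+o(1),\qquad
\E[N|\bar\pi_i(f^k)-\bar\pi_i(g^k)|;\,k<\kappa]\le Cd_k .
\]
Since $Q_h=2^{-T}+O(|h|)$, Lemma \ref{le:sel} gives
$e_k\le C|h_k|+CA(f^k)+o(1)$ for $k<\kappa$. By Lemma \ref{le:restore},
\begin{equation}\label{eq:gron}
\frac1N\,\E\sum_{k<\kappa\wedge n}e_k\le\frac CN\sum_{k<n}d_k+o(1).
\end{equation}
Adding the two contributions to $|\pi_i(f^k)-\bar\pi_i(g^k)|$, we find
$d_n\le(C/N)\sum_{k<n}d_k+o(1)$ for $n\le LN$. Gronwall's inequality yields
$d_n\le e^{CL}o(1)=o(1)$, and (\ref{eq:gron}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sym}]
Take $v=\eta/2$. Suppose first that $\phi'$ is obtained from the table $\phi$ by
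negating one input or the output. Fix $g$ and let $\epsilon$ be uniform. For
regular $i$ the events $(\epsilon g)_i=\phi$ and $(\epsilon g)_i=\phi'$ are
equally likely, and they depend only on the signs of $i$ and of its inputs. The
second moment argument of Lemma \ref{le:A} shows that the two frequencies in
$g^n$ differ by $o(1)$ in mean. Since $d_n=o(1)$, this is also true in $f^n$.

For permutations, reorder the slots of each agent, together with the arguments
of its table, by an independent uniform permutation. This preserves the joint
law of the random wiring and $f^n$. By the law of large numbers it also
equalizes, up to $o(1)$, the frequencies of tables related by a permutation.
\end{proof}

\medskip

With the rates in hand we turn to long epochs. A frozen agent has a constant
word. By (\ref{eq:rate}), whatever its table,
\begin{equation}\label{eq:frozenrate}
\bar\pi_i=\frac{2^{-T}}{N\bar\mu(\one)}\le\frac{2^{1-T}}{|\core_\tau|},
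\qquad i\in\core_\tau,
\end{equation}
because $\bar\mu(\one)\ge|\core_\tau|/(2N)$. Frozen agents are thus selected
only in the rare epochs in which one side wins every round.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Take $v=\eta/2$ if $\eta>0$, and $v=\delta2^{-K^\tau}/3$ if $\eta=0$. Suppose
that $a_n>\delta/2$. By Lemma \ref{le:core} and (W1), $f^n$ is rich and
$\bar\mu(w)\ge(\delta/3)2^{-TK^\tau}$ for all $w$. By (\ref{eq:par}) the noise
traders have total $\bar\pi$-weight at most $3/25<1/8$. By
(\ref{eq:frozenrate}) the frozen agents have total weight at most
$2^{1-T}<1/8$. So the active agents have weight at least $3/4$.

Replacing an active agent unfreezes nobody, and with probability $q$ it makes
that agent constant. Replacing a frozen agent $i$ can unfreeze only agents
$j\in\core_\tau$ with $i\in B_j$, and there are at most $b|\core_\tau|$ such
pairs $(i,j)$. By (\ref{eq:frozenrate}) and (\ref{eq:par}) these contribute at
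most $2^{1-T}b\le q/8$ to the drift of $Na_n$. With the true rates that drift is
therefore at most $-5q/8+Ce_n$. By Proposition \ref{pr:rate} and
(\ref{eq:drift}), w.h.p.
\[
a_n\le\max\Big\{1-\frac{5qn}{8N},\ \frac\delta2\Big\}+o(1)
\qquad\text{for all }n\le\kappa\wedge LN .
\]
The first entry is negative for $n\ge2N/q=2^{2^K}N$. If $\eta>0$ then
$\kappa=\infty$ and the proof is complete. If $\eta=0$, then either
$\kappa>2^{2^K}N$ and the bound applies at time $2^{2^K}N$, or
$a_\kappa\le\delta/2$.
\end{proof}

The rare replacements of frozen agents ignore the tables, and so they pull the
network back towards a random one. To see how much selection is needed to resist
this, we show that a random network cannot be frozen by changing few tables.
This is where $K\ge3$ is used. The proof adapts the sequential exposure that is
standard in bootstrap percolation \cite{janson}.

\begin{lemma}\label{le:res}
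Let the wiring and the tables $f^*$ be independent and uniform. W.h.p.\ every
$f$ that differs from $f^*$ in at most $10^{-3}N$ tables has
$|\core_t(f)|<N/2$ for all $t$.
\end{lemma}

\begin{proof}
Fix a set $H$ of $\lfloor10^{-3}N\rfloor$ agents and a sign for each of them. We
list all agents one at a time and give each a sign $u_i$. At any stage, call $i$
\emph{ready} if $i\in H$, or if $f^*_i$ is constant once the slots pointing to
listed agents are fixed at the signs of those agents. If some unlisted agent is
ready, list the one of smallest index. Give it its prescribed sign if it is in
$H$, and the constant just found otherwise. If no unlisted agent is ready, say
that the procedure \emph{stalls}, and list the smallest unlisted agent with sign
$+1$.

At the end let $\lambda_{il}$ be the position of $i_l$ in the list, and let
$\tilde f_i(y)=f_i^*(u_{i_1}y_1,\dots,u_{i_K}y_K)$. An agent $i\notin H$ is
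ready after $k$ steps exactly when $\tilde f_i$ is constant on
\begin{equation}\label{eq:cube}
\{y:\ y_l=1\text{ whenever }\lambda_{il}\le k\},
\end{equation}
and the two constants agree. So the list and the signs can be reconstructed from
$(\lambda,\tilde f)$, and with them the wiring and $f^*$. The map from the
wiring and $f^*$ to $(\lambda,\tilde f)$ is thus an injection of a finite set
into itself. It follows that $(\lambda,\tilde f)$ is uniform.

Take $k=\lfloor N/2\rfloor$. The dimension $J$ of the subcube (\ref{eq:cube})
stochastically dominates a binomial variable with parameters $3$ and $1/2$. The
events that $\tilde f_i$ is constant on it are independent over $i$, and have
probability
\[
\E\,2^{1-2^J}\le\tfrac18\big(1+\tfrac32+\tfrac38+\tfrac1{128}\big)<0.361 .
\]
If there is no stall in the first $k$ steps, at least $k-|H|$ of these events
occur. By Hoeffding's inequality this has probability at most $e^{-0.03N}$ for
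large $N$. There are at most $(2000e)^{N/1000}\le e^{0.009N}$ choices of $H$ and
its signs. So w.h.p., for all of them, the first stall occurs when fewer than
$k$ agents are listed.

Now let $f=f^*$ outside $H$. Prescribe for each member of $H$ its core value
under $f$, if it has one. We claim that at the first stall every member of
$\core_t(f)$ is listed, with its core value as its sign. For members of $H$ this
is clear. Assume it for $t$, and let $i\in\core_{t+1}(f)\setminus H$. The
current subcube of $i$ lies in the one fixed by $\core_t(f)$, so $i$ is ready
and hence listed. Its sign and its core value are both the value of $f_i^*$ on
the current subcube. This proves the claim and the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Take $v=\eta/2$ and put $\rho=(1-\delta)2^{1-T}$. As $\eta\le\delta$,
(\ref{eq:ratebd}) gives $\bar\pi_i\ge\rho/N$ for every agent. By part (a),
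w.h.p.\ $a_n\le\delta$ throughout the interval. The total $\bar\pi$-weight of
the frozen agents then lies between $(1-\delta)^22^{1-T}$ and $2^{1-T}$. With
Proposition \ref{pr:rate} this gives $|D-\ell N|\le3\delta\ell N$ w.h.p.

In each epoch, with probability $\rho$, \emph{mark} one uniformly chosen agent.
Couple the mark to the selection so that, given the past, agent $i$ is both
marked and selected with probability $\min(\rho/N,\pi_i)$. Then draw an
independent uniform table, which the selected agent receives. The marks and the
drawn tables form an independent, identically distributed sequence that is
independent of the wiring. In epoch $n$ a marked agent fails to be selected with
probability at most $e_n$. When $a_n\le\delta$, an unmarked frozen agent is
selected with probability at most
\begin{equation}\label{eq:unmarked}
2^{1-T}-(1-\delta)\rho+e_n\le2\delta\,2^{1-T}+e_n .
\end{equation}

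Consider a block of $10\cdot2^{T-1}N$ epochs in the interval. Let $f_i^*$ be the
table drawn at the last mark of $i$ in the block, or an extra independent
uniform table if $i$ is not marked in the block. Then $f^*$ is uniform and
independent of the wiring. At the end of the block, the table of $i$ can differ
from $f_i^*$ only in the following cases, whose counts hold w.h.p.
\begin{itemize}
\item The agent was never marked. As $e^{-10(1-\delta)}<10^{-4}$, there are at
most $10^{-4}N$ such agents.
\item It was marked and not selected. This happens $o(N)$ times.
\item It was replaced while frozen and unmarked. By (\ref{eq:unmarked}) this
happens at most $2\cdot10^{-4}N+o(N)$ times.
\item It was replaced while active.
\end{itemize}
More than half of the agents are frozen at the end of the block. By Lemma
\ref{le:res}, more than $10^{-3}N$ tables then differ from $f^*$. Hence the
block contains at least $5\cdot10^{-4}N$ replacements of active agents. The
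interval contains $\lfloor\ell/10\rfloor$ disjoint blocks, so
$R\ge4\cdot10^{-5}\ell N$. In particular $R\ge10^{-5}D$ and $qR\ge8N$.

W.h.p.\ $qR+o(N)$ replacements of active agents produce a constant table. Each
of them increases $Y$ by one. Only replacements of frozen agents can decrease
$Y$, and by at most one each. So $qR\le D+N+o(N)\le2D$, that is,
$R\le2^{2^K}D$. Each of these $qR+o(N)$ replacements also moves an agent from
outside $\core_\tau$ into $\core_1$. This is an entry into $\core_r$ for every
$1\le r\le\tau$. The numbers of entries and exits differ by at most $N$, so
\[
X_r\ge qR-N-o(N)\ge qR/2\ge c_KD .\qedhere
\]
\end{proof}

\medskip

It remains to consider short epochs and short times. Call a table
\emph{canalizing} if it becomes constant when one of its slots is fixed at a
suitable value. Constant tables are included. A uniform table is canalizing with
probability at most $q_1=K2^{2-2^{K-1}}$, and $2^{T_K}q_1=2^{-10}K^{-4}$.

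\begin{proof}[Proof of Theorem \ref{th:loss}]
Let $k=\lfloor K^{-4}N/64\rfloor$. Consider the event that some set of $k$
agents has at least $2k/3$ members with two or more slots pointing into the set.
Its probability is at most
\begin{equation}\label{eq:exp}
\Big(\frac{eN}k\Big)^k2^k\Big(\frac{K^2k^2}{2N^2}\Big)^{2k/3}
=\Big[2^{1/3}e\Big(\frac{K^4k}N\Big)^{1/3}\Big]^k\le0.86^k .
\end{equation}
Assume that it does not occur. If $k$ agents are frozen, take the first $k$ in
order of freezing time. Each of them that is not canalizing has two slots
pointing to earlier ones. So at least $k/3$ tables are canalizing. It is
therefore enough to show that the number $Z_n$ of canalizing tables stays below
$2^{-9}K^{-4}N+o(N)$.

At most $(L+1)N$ tables are drawn up to time $LN$. If $L\le2^{T_K}$, then
w.h.p.\ at most $2Lq_1N+o(N)\le2^{-9}K^{-4}N+o(N)$ of them are canalizing, as
required.

If $T\le T_K$, take $v=2^{-K^\tau}/3$, so that $f^n$ is rich whenever
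$a_n\ge1/2$. By (\ref{eq:ratebd}) the drift of $Z_n$ is at most
$q_1-2^{-T}Z_n/N+e_n$. Proposition \ref{pr:rate} and (\ref{eq:drift}) give,
w.h.p., $Z_n\le2^Tq_1N+o(N)\le2^{-10}K^{-4}N+o(N)$ for all
$n\le\kappa\wedge LN$. At all these times fewer than $k$ agents are frozen, so
$f^n$ is rich. Hence $\kappa>LN$, and the theorem follows.
\end{proof}

\medskip

These results can now be set against the earlier treatments. The intuition of
\cite{vazquez}, that the game is symmetric and that agents who do not switch are
spared, is confirmed here by Proposition \ref{pr:rate} and
(\ref{eq:frozenrate}). The closure in terms of the agent's own table does not
carry over. The rate (\ref{eq:rate}) depends on the bias $m_i$ that the agent
has inside the network, and all frozen agents have the same rate whatever their
tables. Nor is the network bound to remain chaotic for $K>2$. This does not
contradict the simulations in \cite{vazquez}, which use a threshold rule and
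exclude the constant tables from which the core grows here.

Theorems \ref{th:main} and \ref{th:loss} answer, for the present version, the
question about large $K$ raised in \cite{pbc}. There is no largest $K$ for
self-organization, but it needs epochs of length exponential in $K$ and a time
doubly exponential in $K$. Theorem \ref{th:sym} proves, again for this version
and with noise traders, the symmetry observed in \cite{bassler,liu}, which
groups the $256$ tables with $K=3$ into $14$ classes.

The scope of the proofs should be kept in mind. They concern a number of epochs
linear in $N$, with $N\to\infty$ at fixed $T$ and $\tau$, and the constants are
too crude for a numerical comparison. Without noise traders, Theorem
\ref{th:main} gives only the arrival at the frozen state. Marginality is
established in the sense of (\ref{eq:marg}). Nothing is claimed about scoring on
attractors, or about the power law of attractor lengths and the phase locking
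reported in \cite{pbc}.

To conclude, the minority rule keeps the game fair, and in a fair game with long
epochs extremal selection falls almost entirely on the players that still move.
In the version studied here, this freezes an initially chaotic network for every
$K\ge3$. In the presence of a few noise traders, the rare replacements of frozen
agents then hold the network in a state whose response to a single mutation
extends over every available relaxation time.

\end{document}
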